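# Superstabilization of Timoshenko Beams and Hyperbolic PDE-ODE Systems: A Sharp Input Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping can move the ODE eigenvalues of a hyperbolic PDE-ODE system arbitrarily far to the left. We determine when they can be removed altogether. We consider linear systems with constant transport speeds, a controllable ODE of dimension $n$ at one end, and all $m$ incoming channels actuated at the other. We allow every linear, time-invariant, memoryless state feedback, bounded or not, that yields a strongly continuous semigroup in $L^p$, $1<p<\infty$. A spectrum of exactly $k$ eigenvalues can be assigned if and only if $n-m/p<k<n+m(1-1/p)$. In particular, in $L^2$ such a feedback can extinguish the whole state in finite time if and only if $m>2n$. For the two-input Timoshenko beam with noncritical anti-damping and anti-stiffness at its free end, every such closed loop in the energy space keeps at least two eigenvalues. We also give a linear law with bounded, time-periodic gains that stops this beam in any time exceeding one round trip of its slower wave.

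## I. Introduction

A flexible beam carries waves at finite speed, so one may hope that boundary feedback can stop it completely. This paper determines when linear time-invariant state feedback can do so, for the Timoshenko model and for a class of hyperbolic PDE-ODE systems that contains it.

We first review earlier results. Kim and Renardy [1] stabilized a clamped Timoshenko beam with boundary dampers. Balakrishnan [2] studied superstability, that is, decay faster than every exponential. For hyperbolic systems without ODE states, time-invariant finite-time controllers were designed by Hu et al. [3], Auriol and Di Meglio [4], and Coron and Nguyen [5]. Kmit and Lyul'ko [6] related finite-time extinction to emptiness of the spectrum for decoupled systems with reflecting boundaries. With an ODE at the uncontrolled end, Di Meglio et al. [7] obtained exponential stability. Their target system retains one eigenvalue for each ODE state, as does finite spectrum assignment for delay systems [8]. Spectrum assignment through hyperbolic canonical forms goes back to Russell [9], and a recent flatness-based design treats the clamped beam [10].

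Our starting point is the work of Chen, Vazquez and Krstic [11], extended to multilayer beams in [12]. They wrote a beam with anti-damping and anti-stiffness as a PDE-ODE system with two inputs and two ODE states, and achieved any prescribed decay rate. They remarked that superstability by static output feedback requires a clamped end. They left finite-time convergence of their beam open and suggested time-varying gains.

A finite-dimensional linear time-invariant system never stops in finite time, so one might expect any ODE state to rule out superstability. This expectation is false. The main contribution of this paper is the exact rule. With $m$ inputs and $n$ controllable ODE states, the possible sizes $k$ of a finite closed-loop spectrum in $L^2$ are precisely those with

$$|k-n|<m/2 .$$

Necessity holds for all linear time-invariant closed loops, however they are designed. For sufficiency we construct a law that spreads the change of degree $k-n$ evenly over the $m$ channels, as a fractional order $(k-n)/m$ in each. The rule shows that the two eigenvalues left in [11] cannot be removed by any such law. We then answer the finite-time question of [11] with bounded periodic gains.

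Several tools are borrowed. The preliminary transformation follows [4], [7], [11], and the predictor follows [13]. Burns, Herdman and Stech [14] showed that equations with weakly singular kernels can generate semigroups. Our necessity argument is in the spirit of the Helson–Szegő condition of prediction theory [15]. The periodic law adapts periodic delayed feedback [16], [17], with the delay supplied by the plant itself. Prescribed-time control of PDE-ODE systems with unbounded gains appears in [18]. To our knowledge, the threshold is new, and so is the existence of superstable linear time-invariant memoryless closed loops in this class when $n\ge1$.

Section II states the problem. Section III gives the controllers and the main results. Section IV analyzes the controllers, and Section V studies the closed loops. Section VI proves necessity, and Section VII concludes.

## II. Problem Statement

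For $x\in(0,1)$ and $t>0$, the beam of [11] is

$$\varepsilon u_{tt}=(u_x-\alpha)_x,\qquad \mu\alpha_{tt}=\alpha_{xx}+\frac a\varepsilon(u_x-\alpha), \tag{1}$$

$$(u_x-\alpha)(0,t)=-\theta u_t(0,t)-\xi u(0,t),\qquad \alpha_x(0,t)=0, \tag{2}$$

with inputs $u_x(1,t)$ and $\alpha_x(1,t)$. Here $\varepsilon,\mu>0$ and $a,\theta,\xi\in\mathbb R$. As in [11], we exclude critical anti-damping.

**Assumption 1.** $\theta\neq\sqrt\varepsilon$.

We call (2) the *free* end. The end is *pinned* if the first condition is replaced by $u(0,t)=0$, *sliding* if the second is replaced by $\alpha(0,t)=0$, and *clamped* if both are replaced.

Throughout, $1<p<\infty$ and $1/p+1/p'=1$. The state $(u,u_t,\alpha,\alpha_t)$ lies in $(W^{1,p}\times L^p)^2$, subject to any Dirichlet conditions. The energy space corresponds to $p=2$. A *trajectory* is a solution that is continuous in time with values in the state space and has inputs in $L^p_{\rm loc}[0,\infty)$.

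An impossibility result needs a notion of feedback that presupposes no formula. We use the following one for all plants in this paper.

**Definition 1.** A *closed loop* is a strongly continuous semigroup $S(t)$ of bounded linear operators on the state space, all of whose orbits are trajectories. Its *spectrum* is that of its generator, with eigenvalues counted by algebraic multiplicity. It is *superstable* if $\sup_{t\ge0}e^{\omega t}\|S(t)\|<\infty$ for every $\omega$.

This includes every linear, time-invariant, memoryless state feedback under which the plant is well posed. The feedback may use traces, point values or singular integrals, and it may be implicit (see Remark 1).

## III. Controller Design and Main Results

### A. The beam as a hyperbolic system coupled with ODEs

Let $R=(Z,Y)$, with $Z\in\mathbb R^m$ and $Y\in\mathbb R^l$, and let $X\in\mathbb R^n$, where $m\ge1$ and $l,n\ge0$. Consider

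$$R_t=\Lambda R_x+M(x)R,\qquad \dot X=AX+BZ(0,t), \tag{3}$$

$$Y(0,t)=CZ(0,t)+DX,\qquad Z(1,t)=V(t). \tag{4}$$

All matrices are real, $M$ is continuous, and $\Lambda=\operatorname{diag}(\lambda_j)$ is constant, with $\lambda_1\ge\dots\ge\lambda_m>0$ and $\lambda_j<0$ for $j>m$. Set

$$\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad \tau_Y=\max_{j>m}\frac1{|\lambda_j|},\qquad \tau=\frac1{\lambda_m}+\tau_Y,$$

with $\tau_Y=0$ if $l=0$. The state is $w=(R,X)\in\mathcal H=L^p(0,1;\mathbb R^{m+l})\times\mathbb R^n$.

The standard fixed-point argument along characteristics gives a unique trajectory for each $w_0\in\mathcal H$ and $V\in L^p_{\rm loc}$, and

$$\sup_{t\le T}\|w(t)\|+\sum_{x=0,1}\|R(x,\cdot)\|_{L^p(0,T)}\le c_T\big(\|w_0\|+\|V\|_{L^p(0,T)}\big). \tag{5}$$

Every trajectory is a limit of classical ones. Existence, uniqueness and (5) persist when a bounded state feedback, possibly time-varying, is added to $V$.

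For the beam, put $\gamma=u_x-\alpha$ and

$$Z=\begin{bmatrix}\gamma+\sqrt\varepsilon u_t\\ \alpha_x+\sqrt\mu\alpha_t\end{bmatrix},\quad Y=\begin{bmatrix}\gamma-\sqrt\varepsilon u_t\\ \alpha_x-\sqrt\mu\alpha_t\end{bmatrix},\quad X=\begin{bmatrix}u(0,t)\\ \alpha(0,t)\end{bmatrix}.$$

This is an isomorphism of state spaces. It differs from the change of variables in [11] by the use of $\gamma$ in place of $u_x$, which avoids integral terms. With $\Sigma=\operatorname{diag}(\varepsilon^{-1/2},\mu^{-1/2})$, equations (1) become

$$Z_t=\Sigma Z_x+\begin{bmatrix}-\alpha_t\\ \frac{a\gamma}{\varepsilon\sqrt\mu}\end{bmatrix},\qquad Y_t=-\Sigma Y_x-\begin{bmatrix}\alpha_t\\ \frac{a\gamma}{\varepsilon\sqrt\mu}\end{bmatrix},$$

where $\gamma=(Z_1+Y_1)/2$ and $\alpha_t=(Z_2-Y_2)/(2\sqrt\mu)$. Conditions (2) become

$$\dot X_1=\frac{\xi X_1+Z_1(0,t)}{\sqrt\varepsilon-\theta},\qquad \dot X_2=\frac{Z_2(0,t)}{\sqrt\mu},$$

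$$Y_1(0,t)=Z_1(0,t)-2\sqrt\varepsilon\dot X_1,\qquad Y_2(0,t)=-Z_2(0,t).$$

Calling $Z(1,t)$ the input does not change the set of trajectories. After ordering the speeds, the free beam has the form (3)–(4) with $m=n=2$, $B$ invertible, and $\tau=2\max\{\sqrt\varepsilon,\sqrt\mu\}$.

A Dirichlet condition deletes the corresponding $X_i$ and gives $Y_i(0,t)=Z_i(0,t)$. Thus $n=1$ for a pinned or sliding end, and $n=0$ for a clamped end.

### B. Control laws

Assume in this subsection that $(A,B)$ is controllable, and fix $0<h\le1/\lambda_1$.

We may assume that $M_{ij}=0$ whenever $\lambda_i=\lambda_j>0$. Indeed, collect these entries in an $m\times m$ matrix $M^d$ and replace $Z$ by $O(x)Z$, where $\Sigma O'=OM^d$ and $O(0)=I$.

*Backstepping.* Define

$$\sigma(x)=Z(x)-\int_0^xK(x,y)R(y)\,dy-\Phi(x)X. \tag{6}$$

Let $M_Z$ denote the first $m$ rows of $M$. The kernels solve, on $0\le y\le x\le1$,

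$$\Sigma K_x+K_y\Lambda=KM(y)-\Omega(x)K, \tag{7}$$

$$K(x,x)\Lambda-\Sigma K(x,x)=M_Z(x)-[\,\Omega(x)\ \ 0\,], \tag{8}$$

$$K(x,0)\Lambda\begin{bmatrix}I\\ C\end{bmatrix}=\Phi(x)B, \tag{9}$$

$$\Sigma\Phi'=\Phi A-\Omega\Phi-K(x,0)\Lambda\begin{bmatrix}0\\ D\end{bmatrix},\qquad\Phi(0)=0. \tag{10}$$

The $m\times m$ matrix $\Omega$ is also unknown, with $\Omega_{ij}=0$ unless $\lambda_j>\lambda_i$. The new input is

$$v=V-\mathcal Kw,\qquad \mathcal Kw=\int_0^1K(1,y)R(y)\,dy+\Phi(1)X.$$

*Prediction and memory.* Let $\Psi'\Sigma=\Psi\Omega-A\Psi$ with $\Psi(0)\Sigma=B$, and put

$$P=\Pi w=X+\int_0^1\Psi\sigma\,dx,\qquad \hat B=\Psi(1)\Sigma.$$

Lemma 2 shows that

$$\dot P=AP+\hat Bv, \tag{11}$$

and that $(A,\hat B)$ is controllable. It also provides a bounded operator $\mathcal V$ that reads the recent input from the current state: $\mathcal Vw(t)=v(t+\cdot)$ on $(-h,0)$.

Given a trajectory, we extend $v$ by $\mathcal Vw_0$ on $(-h,0)$ and by zero before $-h$. We extend $P$ to $\mathbb R$ by (11).

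*Flat output.* By Brunovský's theorem [19], there are integers $n_j\ge0$ with sum $n$, an invertible matrix $G$, a matrix $K_0$, and an output $y=C_0P+D_0v\in\mathbb R^m$ such that (11) is equivalent to

$$y_j^{(n_j)}=(Gv+K_0P)_j,\qquad j=1,\dots,m. \tag{12}$$

Both $P$ and $v$ are linear combinations of $y$ and its derivatives. Every smooth $y$ comes from a solution of (11).

*The time-invariant law.* Let $q$ be a real monic polynomial of degree $k\ge0$, and let $Q=\operatorname{diag}(q,1,\dots,1)$. Put

$$\nu=\frac{k-n}m,\qquad d_1=k-n_1,\qquad d_j=-n_j\ \ (j\ge2),\qquad e_j=\sum_{i\le j}(\nu-d_i).$$

Note that $e_m=0$. Fix a real smooth function $\psi$ on $[0,\infty)$ that equals one near zero and vanishes beyond $h/(3m)$. For $e\in\mathbb R$, choose an integer $i\ge0$ with $i>e$ and define the entire function

$$f_e(s)=\frac{s^i}{\Gamma(i-e)}\int_0^\infty\psi(t)\,t^{i-e-1}\exp(-st)\,dt. \tag{13}$$

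Let $U_j(s)$ be the $m\times m$ identity matrix with the block in rows and columns $j,j+1$ replaced by

$$\begin{bmatrix}f(2-fg)&fg-1\\ 1-fg&g\end{bmatrix},\qquad f=f_{e_j},\quad g=f_{-e_j}. \tag{14}$$

Set $U=U_1\cdots U_{m-1}$, with $U=1$ if $m=1$. It is the Laplace transform of a real matrix distribution $\mathsf U$ supported in $[0,h)$. The law is $V=\mathcal Kw+v$, with $v$ determined by

$$\mathsf U*\big(Q(d/dt)\,y\big)=0\quad\text{in the sense of distributions on }(0,\infty). \tag{15}$$

At time $t$ this equation involves only $y$ on $(t-h,t]$, which is a bounded linear function of $w(t)$. The law therefore needs no controller state.

*The periodic law.* Choose a smooth $\beta\ge0$, not identically zero, supported in $(0,h)$. By controllability, the matrix

$$\mathcal W=\int_0^h\beta(r)e^{-Ar}\hat B\hat B^Te^{-A^Tr}dr$$

is invertible. With $r=t\bmod h$, set

$$V(t)=\mathcal Kw(t)-\beta(r)\hat B^Te^{-A^Tr}\mathcal W^{-1}\Pi_rw(t), \tag{16}$$

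$$\Pi_rw=e^{-Ar}\Pi w-\int_{-r}^0e^{-A(r+\rho)}\hat B(\mathcal Vw)(\rho)\,d\rho .$$

### C. Main results

**Theorem 1.** *Consider (3)–(4) with $(A,B)$ controllable and $1<p<\infty$. Let $q$ be a real monic polynomial of degree $k\ge0$. There is a closed loop whose spectrum consists exactly of the roots of $q$, with their multiplicities, if and only if*

$$n-\frac mp<k<n+\frac m{p'}. \tag{17}$$

*If (17) holds, the law (15) defines such a closed loop for every $h\in(0,1/\lambda_1]$. The space $\mathcal H$ is then the direct sum of two closed invariant subspaces. One has dimension $k$, and on the other $S(t)=0$ for $t\ge\tau+h$.*

*Even without controllability, every closed loop with finite spectrum has finite total multiplicity $k$, and $k$ satisfies (17).*

**Corollary 1.** *For any system (3)–(4), the following are equivalent.*

1. *Some closed loop has empty spectrum.*
2. *Some closed loop is superstable.*
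3. *For every $T>\tau$, some closed loop has $S(T)=0$.*
4. *The pair $(A,B)$ is controllable and $m>pn$.*

**Corollary 2.** *Consider the beam (1) under Assumption 1.*

1. *With the free end, no closed loop is superstable for any $1<p<\infty$. In the energy space every closed loop has either exactly two eigenvalues or infinitely many.*
2. *Of the four end conditions, only the clamped one admits a superstable closed loop in the energy space. A pinned or sliding end admits one if and only if $p<2$.*
3. *Adjoin to the pinned beam its axial motion, modeled as an uncoupled wave equation that is fixed at $x=0$ and actuated at $x=1$. The combined system admits a superstable closed loop in the energy space.*
4. *Adjoin to the free beam $j$ scalar delay lines, that is, transport equations in $L^2$ with their own inputs. The combined system admits a superstable closed loop in the energy space if and only if $j\ge3$.*

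**Theorem 2.** *Consider (3)–(4) with $(A,B)$ controllable, for any $m$ and $n$. The gain of the linear law (16) is $h$-periodic and continuous in operator norm. There is a constant $c$ such that, for every initial time $t_0$ and every initial state, the unique solution satisfies*

$$\|w(t)\|\le c\|w(t_0)\|\quad(t\ge t_0),\qquad w(t)=0\quad(t\ge t_0+\tau+2h).$$

*In particular, under Assumption 1 the beam (1)–(2) is stabilized in any time greater than $2\max\{\sqrt\varepsilon,\sqrt\mu\}$.*

The smallest case in which an ODE state can be removed in $L^2$ is $\dot P=v_1$ with $m=3$ and $q=1$. There $y=(P,v_2,v_3)$ and $\nu=-1/3$. The matrix $U(s)$ has determinant one and behaves like $\operatorname{diag}(s^{2/3},s^{-1/3},s^{-1/3})$. To leading order, (15) is an Abel equation with kernel $t^{-2/3}$ for each of the three inputs.

## IV. Controller Analysis

### A. Backstepping transformation and target system

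Let $\mathcal L$ be the plant operator with no condition at $x=1$:

$$\mathcal L(R,X)=(\Lambda R'+MR,\ AX+BZ(0)),$$

$$\mathcal D=\{(R,X): R\in W^{1,p},\ Y(0)=CZ(0)+DX\}.$$

Its graph norm is equivalent to the norm of $W^{1,p}\times\mathbb R^n$. Lemmas 1 and 2 do not assume controllability.

**Lemma 1.** *Equations (7)–(10) have a bounded solution in the sense of characteristics. The map $w\mapsto(\sigma,Y,X)$ is an isomorphism of $\mathcal H$. If $w\in\mathcal D$, then $\sigma\in W^{1,p}$, and (6) maps $\mathcal Lw$ to $\Sigma\sigma'+\Omega\sigma$. Every trajectory satisfies*

$$\sigma_t=\Sigma\sigma_x+\Omega\sigma,\qquad\sigma(1,t)=v(t),\qquad \sigma(0,t)=Z(0,t). \tag{18}$$

*Proof.* We solve for the rows $i=1,\dots,m$ in order. Entry $(i,j)$ of (8) prescribes $K_{ij}(x,x)$ if $\lambda_j<\lambda_i$. It is void if $\lambda_j=\lambda_i$. If $\lambda_j>\lambda_i$, it defines

$$\Omega_{ij}=M_{ij}-(\lambda_j-\lambda_i)K_{ij}(x,x).$$

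In row $i$ of $\Omega K$ and $\Omega\Phi$, these entries multiply only earlier rows. So the problem for row $i$ is affine.

The characteristics of $K_{ij}$ have slope $\lambda_j/\lambda_i$. Follow them with $x$ decreasing. For $j>m$ they end on the diagonal. For $0<\lambda_j<\lambda_i$ they end on the diagonal or on $y=0$, and at the origin we use the diagonal datum. For $\lambda_j\ge\lambda_i$ they end on $y=0$.

On $y=0$, equation (9) expresses $K_{ij}$, $j\le m$, through row $i$ of $\Phi$ and the entries $K_{ij'}$ with $j'>m$. Substitute the integral equations of those quantities. Each unknown at abscissa $x$ then equals a known bounded function plus integrals over $x'\le x$ of unknowns at abscissa $x'$, with bounded coefficients. For large $N$ this is a contraction on bounded Borel functions in the norm $\sup e^{-Nx}|\cdot|$. The isomorphism claim follows because (6) is a Volterra equation for $Z$.

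Next let $\varkappa=\lambda_j/\lambda_i$ and $\phi\in W^{1,p}$. The kernel $K_{ij}$ is uniformly Lipschitz along its characteristics. Fubini's theorem along these lines shows that $\int_0^xK_{ij}\phi\,dy$ is absolutely continuous in $x$, with derivative

$$\int_0^x(\partial_x+\varkappa\partial_y)(K_{ij}\phi)\,dy+(1-\varkappa)K_{ij}(x,x)\phi(x)+\varkappa K_{ij}(x,0)\phi(0).$$

Use this formula to subtract $\Sigma\sigma'+\Omega\sigma$ from the transform of $\mathcal Lw$. The coefficients of $R(y)$, $R(x)$, $Z(0)$ and $X$ vanish by (7), (8), (9) and (10), respectively. This gives (18) for classical trajectories, and by (5) for all trajectories. ∎

### B. Memory and prediction

**Lemma 2.** *Let $0<h\le1/\lambda_1$.*

*(a) There is a bounded operator $\mathcal V:\mathcal H\to L^p(-h,0;\mathbb R^m)$ with the following property. For any trajectory, with $v$ extended by $\mathcal Vw_0$, one has $\mathcal Vw(t)=v(t+\cdot)$ for all $t\ge0$.*

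*(b) The operator $\Pi$ is onto, and (11) holds along trajectories. If $(A,B)$ is controllable, so is $(A,\hat B)$.*

*(c) If $P(t_0)=0$ and $v=0$ on $(t_0,\infty)$, then $w(t)=0$ for $t\ge t_0+\tau$.*

*Proof.* (a) The PDE in (18) has a unique backward solution from $\sigma(\cdot,0)$ in the triangle $\{t\le0,\ \lambda_1|t|\le x\le1\}$. Indeed, every characteristic through a point of this triangle reaches $t=0$ without leaving it. Let $\mathcal Vw_0$ be the trace of this solution at $x=1$ on $(-h,0)$. It is bounded in $L^p$ by $c\|w_0\|$.

The backward and forward solutions together solve the PDE on the union of their domains. This union contains the corresponding triangle based at any time $t\ge0$. Uniqueness in that triangle proves (a).

(b) Taking $\sigma=0$ and $X$ arbitrary shows that $\Pi$ is onto. Integration by parts gives

$$\dot P=AX+(B-\Psi(0)\Sigma)\sigma(0,t)+\hat Bv+\int_0^1(\Psi\Omega-\Psi'\Sigma)\sigma\,dx=AP+\hat Bv.$$

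Suppose that a row vector $\eta$ satisfies $\eta A=s\eta$ and $\eta\hat B=0$. Then $\eta\Psi$ solves a homogeneous linear ODE and vanishes at $x=1$. Hence $\eta B=0$, and the Hautus test proves the last claim.

(c) Read (18) as an evolution in $x$ starting from $x=1$. It gives $\sigma(x,t)=0$ for $t\ge t_0+(1-x)/\lambda_m$. For $t\ge t_1=t_0+1/\lambda_m$ we thus have $X=P=0$ and $Z(0,t)=0$, so $R(0,t)=0$.

Now read (3) as an evolution in $x$ starting from $x=0$. Characteristics issued from the region $t\ge t_1+x\tau_Y$ reach $x=0$ inside that region. Hence $R=0$ there. ∎

**Remark 1.** By (a), the input is bounded in $L^p_{\rm loc}$ by the state. A locally uniform limit of trajectories is therefore a trajectory. It follows that *every* restriction of $\mathcal L$ that generates a strongly continuous semigroup defines a closed loop, since its classical orbits are trajectories and are dense. So Definition 1 imposes no hidden admissibility condition on the feedback.

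### C. A gain matrix with determinant one

We write $O(|s|^{-\infty})$ for a term that is $O(|s|^{-N})$ for every $N$, uniformly in $\operatorname{Re}s\ge1$.

**Lemma 3.** *The distribution $\mathsf U$ has a convolution inverse, and both are supported in $[0,h)$. Moreover,*

$$U(s)=\operatorname{diag}(s^{\nu-d_1},\dots,s^{\nu-d_m})+O(|s|^{-\infty}).$$

*Proof.* The determinant of (14) is $fg(2-fg)+(1-fg)^2=1$. So the block and its inverse are transforms of distributions supported in $[0,h/m]$. The products defining $U$ and $U^{-1}$ have $m-1$ factors, which proves the first claim.

If $\psi$ is replaced by $1$, formula (13) gives $s^e$. The function $(1-\psi)t^{i-e-1}$ is smooth and vanishes near zero, and its derivatives grow at most polynomially. Repeated integration by parts gives $f_e=s^e+O(|s|^{-\infty})$.

Thus $fg=1+O(|s|^{-\infty})$, and (14) equals $\operatorname{diag}(s^{e_j},s^{-e_j})+O(|s|^{-\infty})$. In the product, the exponent in position $j$ is $e_j-e_{j-1}=\nu-d_j$, where $e_0=e_m=0$. ∎

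The block (14) comes from Whitehead's factorization of $\operatorname{diag}(f,f^{-1})$ into elementary matrices, with $f^{-1}$ replaced by an approximate inverse. Truncating the fractional kernels in this way leaves the determinant exactly one.

## V. Stability and Well-Posedness of the Closed Loops

Subsections A and B prove sufficiency in Theorem 1. In them we assume (17), which is equivalent to $-1/p'<-\nu<1/p$.

### A. Well-posedness under the time-invariant law

We use two classical facts about the Bessel potential space $H^{r,p}(\mathbb R)$ for $-1/p'<r<1/p$; see [20], [21].

- **(F1)** Multiplication by the indicator of $(0,\infty)$ extends to a bounded operator $\mathbf 1_+$. The distribution $\mathbf 1_+f$ is supported in $[0,\infty)$ and agrees with $f$ on $(0,\infty)$.
- **(F2)** No nonzero element is supported at a single point.

By (12), the transfer matrix from $v$ to $y$ is

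$$\Theta(s)=\operatorname{diag}(s^{-n_j})\big(G+K_0(s-A)^{-1}\hat B\big).$$

Lemma 3 therefore gives, as $|s|\to\infty$ in $\operatorname{Re}s\ge1$,

$$F(s):=U(s)Q(s)\Theta(s)=s^\nu\big(G+O(|s|^{-1})\big). \tag{19}$$

Choose $\omega>\|A\|+2$ so large that $s^{-\nu}F(s)$ and its inverse are holomorphic and bounded on $\operatorname{Re}s\ge\omega-1$. Then $F$ and $F^{-1}$ are the Laplace transforms of mutually inverse real distributions $\mathsf F$ and $\mathsf F^{-1}$, both supported in $[0,\infty)$.

By (19) and Cauchy's estimate, the derivative of $s^{-\nu}F(s)$ is $O(|s|^{-1})$ on $\operatorname{Re}s=\omega$. Hence the symbol $(1+\zeta^2)^{-\nu/2}F(\omega+i\zeta)$ and its inverse are bounded, with derivatives $O((1+|\zeta|)^{-1})$. By Mikhlin's multiplier theorem,

$$\mathsf F*\ :\ e^{\omega t}L^p(\mathbb R)\longrightarrow e^{\omega t}H^{-\nu,p}(\mathbb R)\quad\text{is an isomorphism.} \tag{20}$$

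Write $v=v_-+v_+$, where $v_-=\mathcal Vw_0$ is supported in $[-h,0]$ and the unknown $v_+$ is supported in $[0,\infty)$. Then

$$P(t)=e^{At}P_*+\int_{-\infty}^te^{A(t-r)}\hat Bv(r)\,dr,\qquad P_*=\Pi w_0-\int_{-h}^0e^{-Ar}\hat Bv_-(r)\,dr.$$

Since $\mathsf U$ has compact support, $\mathsf U*\big(Q(d/dt)C_0e^{At}\big)=Le^{At}$ for a constant matrix $L$. Thus (15) reads

$$\mathsf F*v_+=-\mathsf F*v_--Le^{At}P_*\quad\text{on }(0,\infty). \tag{21}$$

*Existence.* Cut off $Le^{At}P_*$ smoothly for negative times, which does not affect (21). By (20), the right side then lies in $e^{\omega t}H^{-\nu,p}$, with norm at most $c\|w_0\|$. By (F1) and (20),

$$v_+=-\mathsf F^{-1}*\mathbf 1_+\big(\mathsf F*v_-+Le^{At}P_*\big)$$

is supported in $[0,\infty)$, solves (21), and satisfies $\|e^{-\omega t}v_+\|_{L^p}\le c\|w_0\|$.

*Uniqueness.* Let $\tilde v\in L^p_{\rm loc}$ be the difference of two solutions, and fix $T>0$. The distribution $\mathsf F*(\mathbf 1_{(0,T)}\tilde v)$ lies in $e^{\omega t}H^{-\nu,p}$ and vanishes on $(-\infty,0)\cup(0,T)$. Applying (F2) after a smooth cutoff near zero shows that it is supported in $[T,\infty)$. Convolution with $\mathsf F^{-1}$ gives $\tilde v=0$ on $(0,T)$.

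*Semigroup property.* Let $S(t)w_0$ be the trajectory with input $v_+$. It is linear and bounded in $w_0$, and continuous in $t$.

Fix $t_0\ge0$, and form the extended signals $v,P,y$ from the initial state $w(t_0)$ and the input $v_+(t_0+\cdot)$. By Lemma 2, on $(-h,\infty)$ they coincide with the translates of the original signals. Since $\mathsf U$ is supported in $[0,h)$, they satisfy (15). Uniqueness gives $S(t)S(t_0)=S(t+t_0)$. Hence $S$ is a closed loop.

### B. Spectrum and extinction

Convolve (15) with the inverse of $\mathsf U$. By Lemma 3, $Q(d/dt)y=0$ on $(h,\infty)$. On that interval,

$$q(d/dt)y_1=0,\qquad y_2=\dots=y_m=0.$$

Let $\mathcal E$ be the $k$-dimensional space of real solutions of $q(d/dt)\phi=0$ on $\mathbb R$. Let $Jw_0\in\mathcal E$ be the solution that agrees with $y_1$ on $(h,\infty)$. The operator $J$ is bounded, and $JS(t)w_0=(Jw_0)(t+\cdot)$.

If $Jw_0=0$, then $y$, $P$ and $v$ vanish on $(h,\infty)$. By Lemma 2(c), $S(t)=0$ on $\ker J$ for $t\ge\tau+h$.

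The operator $J$ is onto. Given $\phi\in\mathcal E$, let $(P,v)$ be the solution of (11) on $\mathbb R$ with $y=(\phi,0,\dots,0)$. Start the plant at time $-h$ from a state whose image under $\Pi$ is $P(-h)$, and apply $v$. The resulting trajectory satisfies (15) for $t>0$. By uniqueness, its state $w_0$ at time zero has $Jw_0=\phi$.

Let $\mathcal H'=S(\tau+h)\mathcal H$. This invariant subspace has dimension at most $k$, and $J$ maps it onto $\mathcal E$. Therefore $\mathcal H=\mathcal H'\oplus\ker J$. On $\mathcal H'$ the generator is similar to $d/dt$ on $\mathcal E$, whose characteristic polynomial is $q$. On $\ker J$ the semigroup is nilpotent, so its generator has empty spectrum. This proves sufficiency in Theorem 1. ∎

### C. Proof of Theorem 2

The map $r\mapsto\Pi_r$ is norm continuous because $p'<\infty$, and $\beta$ vanishes near $0$ and $h$. So the gain in (16) is continuous, periodic and bounded. The system is therefore well posed, with bounds on time intervals of fixed length that do not depend on $t_0$.

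Let $[jh,(j+1)h]$ be a full period after $t_0$. For $t=jh+r$ in this period, Lemma 2 gives $\Pi_rw(t)=P(jh)$. Hence

$$P((j+1)h)=e^{Ah}\big(P(jh)-\mathcal W\mathcal W^{-1}P(jh)\big)=0.$$

In all later periods $P=0$ and $v=0$. The first full period ends by time $t_0+2h$, and Lemma 2(c) completes the proof. ∎

## VI. Limits of Time-Invariant Feedback

Let $S$ be any closed loop, with generator $\mathcal A$. We complexify all spaces and do not assume controllability. The idea is to start the closed loop from states concentrated near the actuator, and to compare the size of the resulting input with the characteristic determinant.

### A. The characteristic matrix

Fix $\omega>\|A\|$ larger than the growth bound of $S$. By Lemma 2(a), the input $v$ of the orbit $S(t)w_0$ depends linearly on $w_0$, and

$$\|e^{-\omega t}v\|_{L^p(0,\infty)}\le c\|w_0\|. \tag{22}$$

For $w\in\mathcal D$, put $\mathcal Bw=\sigma(1)$. Taking Laplace transforms of (3)–(4), which (5) justifies, we find for $\operatorname{Re}s>\omega$ that

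$$\hat w(s)=(s-\mathcal A)^{-1}w_0\in\mathcal D,\qquad(s-\mathcal L)\hat w(s)=w_0,\qquad\mathcal B\hat w(s)=\hat v(s). \tag{23}$$

Thus $\mathcal A$ is a restriction of $\mathcal L$.

Let $E(s)(X,Z_0)\in\mathcal D$ be the pair $(R,X)$ for which $sR=\Lambda R'+MR$ and $Z(0)=Z_0$. The map $E$ is entire, and $\|E(s)\|\le ce^{c|s|}$ in the norm of $\mathcal D$. If $s$ is not an eigenvalue of $A$, then

$$N_0(s)Z_0=E(s)\big((s-A)^{-1}BZ_0,\ Z_0\big)$$

is a bijection from $\mathbb C^m$ onto $\ker(s-\mathcal L)$.

For $s_0>\omega$, the operator $(s_0-\mathcal A)^{-1}(s_0-\mathcal L)$ is a bounded projection of $\mathcal D$ onto $\operatorname{dom}\mathcal A$, with kernel $\ker(s_0-\mathcal L)$. Hence $\operatorname{dom}\mathcal A=\ker\mathcal B_c$ for some bounded surjection $\mathcal B_c:\mathcal D\to\mathbb C^m$. Define

$$\Delta(s)(X,Z_0)=\big((s-A)X-BZ_0,\ \mathcal B_cE(s)(X,Z_0)\big),\qquad\chi=\det\Delta.$$

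The function $\chi$ is entire and of exponential type.

The zeros of $\chi$, with multiplicities, form the spectrum of $\mathcal A$. To see this, write the operator $w\mapsto((s-\mathcal L)w,\mathcal B_cw)$ on $\mathcal D$ in two ways. In the above splitting of $\mathcal D$, it is block triangular, with diagonal blocks $s-\mathcal A$ and an invertible matrix. In the coordinates $(sR-\Lambda R'-MR,\ X,\ Z(0))$, it is block triangular with diagonal blocks $I$ and $\Delta(s)$. So $(s-\mathcal A)\oplus I$ and $I\oplus\Delta(s)$ differ by entire invertible factors. Such an equivalence preserves the spectrum and the algebraic multiplicities [22].

By Lemma 1, $\mathcal BN_0(s)$ is the fundamental matrix at $x=1$ of $\Sigma\sigma'=(s-\Omega)\sigma$. Its determinant is $e^{s\operatorname{tr}\Sigma^{-1}}$. Put

$$N(s)=N_0(s)\big(\mathcal BN_0(s)\big)^{-1},\qquad F_c(s)=\mathcal B_cN(s),$$

so that $\mathcal BN(s)=I$. The Schur complement formula gives

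$$\det F_c(s)=\frac{\chi(s)\,e^{-s\operatorname{tr}\Sigma^{-1}}}{\det(s-A)}. \tag{24}$$

In particular, $F_c(s)$ is invertible for real $s>\omega$.

### B. A scaling limit

For real $r>\omega$ and $\eta\in\mathbb C^m$, the function $e^{rt}N(r)\eta$ is a trajectory with $v=e^{rt}\eta$. Estimate (5) on $[0,1]$, written for the input $v$, gives

$$e^r\|N(r)\eta\|\le c\|N(r)\eta\|+ce^rr^{-1/p}|\eta|.$$

Hence, for large $r$,

$$\|N(r)\|\le cr^{-1/p}. \tag{25}$$

Define the $m\times m$ matrix function $v_r(t)$ by letting $v_r(t)\eta$ be the closed-loop input from the initial state $N(r)\eta$. By (22) and (25),

$$\|e^{-\omega t}v_r\|_{L^p(0,\infty)}\le cr^{-1/p}. \tag{26}$$

For real $s>\omega$ with $s\ne r$, the vector

$$\frac{N(r)\eta-N(s)F_c(s)^{-1}F_c(r)\eta}{s-r}$$

lies in $\ker\mathcal B_c$, and $s-\mathcal L$ maps it to $N(r)\eta$. It therefore equals $(s-\mathcal A)^{-1}N(r)\eta$. Applying $\mathcal B$ and using (23), we obtain

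$$F_c(s)^{-1}F_c(r)=I-(s-r)\hat v_r(s). \tag{27}$$

This also holds for $s=r$.

Now suppose that the spectrum is finite. Then $\chi$ has finitely many zeros, say $k$ with multiplicity. By Hadamard's theorem and (24), there are $c_0>0$ and $b\in\mathbb R$ such that

$$|\det F_c(s)|\sim c_0\,e^{bs}s^{k-n}\qquad(s\to+\infty).$$

By (26), (27) and Hölder's inequality, $|\det F_c(r)/\det F_c(s)|\le c(r+s)^m$ for all large $r$ and $s$. Fixing each variable in turn and letting the other grow shows that $b=0$.

Set $g_r(t)=e^{-\omega t/r}v_r(t/r)$. By (26), these functions are bounded in $L^p(0,\infty)$. Along a sequence $r\to\infty$ they converge weakly to some $g\in L^p$.

For $z>0$ we have $\hat g_r(z)=r\hat v_r(\omega+rz)$, so (27) becomes

$$F_c(\omega+rz)^{-1}F_c(r)=I-\Big(z-1+\frac\omega r\Big)\hat g_r(z).$$

Since $e^{-zt}\in L^{p'}(0,\infty)$, we can take determinants and pass to the limit:

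$$\big|\det\big(I-(z-1)\hat g(z)\big)\big|=z^{\,n-k}\qquad\text{for all }z>0. \tag{28}$$

Every $g\in L^p(0,\infty)$ satisfies $\hat g(z)=o(z^{-1/p'})$, both as $z\to0$ and as $z\to\infty$. This is clear if $g$ has compact support in $(0,\infty)$. The general case follows by density and the bound $z^{1/p'}|\hat g(z)|\le\|g\|_{L^p}$.

The entries of the $m\times m$ matrix in (28) are therefore $o(z^{1/p})$ at infinity and $o(z^{-1/p'})$ at zero. It follows that

$$z^{n-k}=o(z^{m/p})\quad(z\to\infty),\qquad z^{n-k}=o(z^{-m/p'})\quad(z\to0).$$

These are the two strict inequalities in (17). The proof of Theorem 1 is complete. ∎

### C. Consequences

*Proof of Corollary 1.* Theorem 1 with $q=1$ and small $h$ gives 4 ⇒ 3. The implications 3 ⇒ 2 ⇒ 1 are immediate. If 1 holds, then (17) with $k=0$ gives $m>pn$.

If $(A,B)$ were not controllable, there would be $\eta\ne0$ with $\eta A=s\eta$ and $\eta B=0$. Every orbit would satisfy $\eta X(t)=e^{st}\eta X(0)$. Then $s$ would be an eigenvalue of the dual of $\mathcal A$, which contradicts 1. ∎

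*Proof of Corollary 2.* Apply Theorem 1 and Corollary 1 to the systems of Section III-A. The pair $(m,n)$ is $(2,2)$ for the free end, $(2,1)$ for a pinned or sliding end, and $(2,0)$ for the clamped end. It is $(3,1)$ in item 3 and $(2+j,2)$ in item 4. In every case $B$ has full row rank, so $(A,B)$ is controllable. ∎

**Remark 2 (bounded gains cannot change the count).** Suppose that $v=\mathcal K_1w$ with $\mathcal K_1$ bounded, and that the spectrum is finite. By (23), $\operatorname{dom}\mathcal A\subset\ker(\mathcal B-\mathcal K_1)$. By (25), $(\mathcal B-\mathcal K_1)N(r)\to I$. Both spaces thus have codimension $m$ in $\mathcal D$, and we may take $\mathcal B_c=\mathcal B-\mathcal K_1$. Then $\det F_c(r)\to1$, which forces $k=n$. An unbounded law such as (15) is therefore necessary whenever $k\ne n$.

**Remark 3 (smooth nonlinear feedback does not help).** Let $m\le pn$, and let $S_t$ be a nonlinear semiflow that fixes zero and whose orbits are trajectories. Suppose there are bounded linear operators $L_t$ with $\sup_{t\le T}\|S_t(w)-L_tw\|=o(\|w\|)$ as $w\to0$, for each $T$. By the chain rule and Remark 1, $L_t$ is a closed loop. Corollary 1 gives $L_T\ne0$ for every $T$. Hence no $S_T$ vanishes on a neighborhood of the origin.

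## VII. Concluding Remarks

For the systems (3)–(4) with a controllable ODE, we have determined every finite spectrum that linear time-invariant memoryless feedback can assign. In $L^2$, finite-time extinction is possible exactly when the number of inputs exceeds twice the number of ODE states. The anti-damped Timoshenko beam falls below this threshold. It can nevertheless be stopped by bounded periodic gains, or by a time-invariant law after three delay lines are added.

The results assume constant transport speeds and actuation of every incoming channel at one end. We do not claim that $\tau$ is the minimal time for every plant, or that exact extinction under (15) survives model errors or discretization. Those questions, and the corresponding count for underactuated systems, are left for future work.
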